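\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hH}{\widehat H}
\newcommand{\hD}{\widehat D}
\newcommand{\hW}{\widehat W}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{Certified Derivative-Free Optimization Using Non-Vanishing Fifth Derivatives: Matching Asymptotic Bounds}
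\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Liu and Zhang analyze an adaptive finite-difference method for strongly convex functions whose fifth derivative does not vanish, and obtain a sample complexity of order $\epsilon^{-3/2}$. We determine how far this can be improved by an algorithm that must stop with guaranteed accuracy and is given a bound on the noise variance, but no bound on any derivative. We work on a compact convex domain with an interior minimizer. The bounds are asymptotic at each fixed function, and the lower bounds use Gaussian noise. If none of the $d$ pure fifth partial derivatives vanishes anywhere, then squared error $\epsilon$ with confidence $1-\delta\ge3/4$ costs $\sigma^2(\Lambda/\epsilon)^{5/4}\log(1/\delta)$ evaluations in expectation, up to universal constants. Here $\Lambda$ is an explicit function of the Hessian and the fifth derivatives at the minimizer. In one dimension with Gaussian noise, we find the exact leading constant of the smallest batch that guarantees a descent direction, in the limit of high confidence and then small gradient. It differs by the factor $(8/7)^{5/2}$ between the two sides of the minimizer. Finally, if $d\ge2$ and only the fifth-derivative tensor is assumed nonzero, every function requires at least order $\epsilon^{-2}$ evaluations. The results extend to every derivative order $p\ge3$.
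\end{abstract}

\section{Introduction}\label{sec:intro}

Noisy derivative-free optimization (DFO) concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX}F(x)=\E[f(x)],\qquad \cX\subset\R^d,
\end{equation}
when draws of $f(x)$ are the only source of information. Since \citet{KW}, a standard approach has been to replace the gradient by a finite difference (FD). The variance of an FD estimate can be read from the data. Its bias is harder to control, because it depends on higher derivatives of the black box.

\citet{LLZ25}, henceforth LLZ, combine the correlation-induced FD estimator of \citet{LLZ24} with adaptive batch sizes. The batches are meant to enforce the \emph{norm condition}, which says that the gradient error is a small fraction of $\|\nabla F\|$, so that each step points downhill. Assuming that this condition holds for both bias and noise, LLZ charge a batch of order $\|\nabla F\|^{-3}$ per iteration. They arrive at order $\epsilon^{-3/2}$ evaluations for mean squared error $\epsilon$. Besides smoothness and strong convexity, their hypotheses contain the unusual requirement
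\begin{equation}\label{eq:nonvanishing}
\nabla^5F(x)\neq0\quad\text{on }\cX,
\end{equation}
which they include to support an asymptotic expansion of their estimator.

This paper asks what can be \emph{guaranteed} under these hypotheses, and at what cost. The answer is decided by \eqref{eq:nonvanishing}. A continuous scalar derivative that never vanishes has constant sign. This is a shape constraint, and it makes the bias of a suitable FD formula one-sided. Accuracy can then be certified from the data without any numerical bound on a derivative.

Three lines of work are relevant. The first studies rates under higher smoothness. The exponent $5/4$ for smoothness of order five is classical \citep{Fabian,PT}. Its sharp worst-case dimension dependence, $d^2\epsilon^{-5/4}$ for operator-norm smoothness, is due to \citet{ACPT} and \citet{Zhang26}; see \citet{Yu} for a Lipschitz Hessian. These results fix the budget in advance, and turning them into an accuracy guarantee requires the smoothness constant. Their lower bounds concern the worst function in a class.

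The second line studies the tuning of gradient estimates. \citet{LamLiZhang} prove near-minimaxity of central differences under a known third-order bound. \citet{LLZ24} and \citet{LiLamPeng} approach the oracle-tuned error by estimating the unknown constants, which does not by itself certify the error. \citet{Jas} shows that a terminating test on the current sample cannot enforce the mean-square norm condition, even with unbiased gradients, when the noise laws are mutually absolutely continuous. We therefore require per-iteration guarantees only with probability $1-\delta$.

The third line is the closest to ours. Confidence intervals that are valid on a smoothness class cannot shrink at its smoother members \citep{Low}, whereas under monotonicity or convexity they can adapt to each function \citep{CLX}. \citet{CCZ} obtain such function-by-function results for the minimizer of a univariate convex function under a fixed design. Higher-order shape constraints appear in density estimation \citep{BW}, and instance-wise costs of error certificates are known for Lipschitz optimization \citep{BCG,Zhao}. We know of no earlier determination of the sequential cost of \eqref{eq:problem} under a sign condition on a higher derivative.

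Our contributions are the following. They are proved for every order $p\ge3$ and stated here for $p=5$. Throughout, $\cX$ is compact and convex, $F$ is strongly convex with an interior minimizer $x^*$, and the noise variance has a known bound $\sigma^2$. Lower bounds and exact constants assume Gaussian noise.

\begin{enumerate}
\item \emph{The smallest batch that guarantees descent, with its exact constant.} For $d=1$ under \eqref{eq:nonvanishing}, determining the sign of $F'(x)$ with error probability $\delta$ takes
\[
(C_\pm+o(1))\,\sigma^2|F^{(5)}(x)|^{1/2}|F'(x)|^{-5/2}\log(1/\delta)
\]
evaluations in expectation, as $\delta\to0$ and then $x\to x^*$. The constant is $C_+\approx2.48$ where $F'F^{(5)}>0$ and $C_-\approx3.46$ where $F'F^{(5)}<0$ (Theorem~\ref{thm:batch}).

\item \emph{The sample complexity at every function, up to universal constants.} Suppose that \eqref{eq:nonvanishing} holds along each coordinate. For each fixed $F$, all sufficiently small $\epsilon$ and all $\delta\le1/4$, the optimal expected cost of a guaranteed squared error $\epsilon$ has order
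\[
\sigma^2\Big(\frac{\Lambda}{\epsilon}\Big)^{5/4}\log\frac1\delta,\qquad
\Lambda=\max_{\omega\in\{\pm1\}^d}\Big\|\nabla^2F(x^*)^{-1}\big(\omega_i|\partial_i^5F(x^*)|^{1/5}\big)_{i\le d}\Big\|^2 .
\]
One algorithm attains this at all such $F$. No algorithm with the same guarantee improves on it at even one $F$ (Theorem~\ref{thm:main}).

\item \emph{The condition is needed along every coordinate.} If $d\ge2$ and \eqref{eq:nonvanishing} only means that the tensor is nonzero, or if one pure partial derivative is left unconstrained, the cost is at least of order $\epsilon^{-2}$ at every function. Guaranteeing the norm condition near $x^*$ then costs at least order $\|\nabla F\|^{-4}$ (Theorem~\ref{thm:necessary}).
\end{enumerate}

Section~\ref{sec:prelim} introduces the model and the one-sided FD formulas. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:results} states the assumptions and theorems. Section~\ref{sec:examples} evaluates the bounds in examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

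\section{Preliminaries}\label{sec:prelim}

\subsection{Optimization with a Stopping Guarantee}

Let $\cX\subset\R^d$ be compact and convex with nonempty interior. Fix an integer $p\ge3$ and put
\[
\alpha=p/(p-1)\in(1,3/2].
\]
Given the past, an evaluation at $x\in\cX$ has a law that depends only on $x$ and $F$, with mean $F(x)$ and variance at most a known $\sigma^2>0$. \emph{Gaussian noise} means that this law is $\mathcal N(F(x),\sigma^2)$. An algorithm chooses its evaluation points sequentially, possibly at random, and stops after $\tau$ evaluations with an output $\widehat x$. We use the Euclidean norm for vectors and the operator norm for matrices, and write $x_G^*$ for the minimizer of $G$.

An algorithm is \emph{$(\epsilon,\delta)$-correct} on a class $\cC$ if, for every $G\in\cC$, it stops almost surely and
\[
\Pp_G\big(\|\widehat x-x_G^*\|^2>\epsilon\big)\le\delta .
\]
Correctness is required on the whole class, while the cost $\E_F\tau$ is measured at one function. Without the first requirement there is no lower bound at a single $F$, since an algorithm could simply output $x_F^*$.

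\subsection{Gradient Estimation}

\subsubsection{Bracketing Finite Differences}

For a univariate function $\varphi$, let $Q_h^0\varphi$ be the derivative at $0$ of the polynomial interpolating $\varphi$ at $0,h,\dots,(p-1)h$. Define $Q_h^1\varphi$ in the same way from the nodes $-h,0,\dots,(p-2)h$. For $p=5$, with $\varphi_j=\varphi(jh)$,
\[
Q_h^0\varphi=\frac{-25\varphi_0+48\varphi_1-36\varphi_2+16\varphi_3-3\varphi_4}{12h},\qquad
Q_h^1\varphi=\frac{-3\varphi_{-1}-10\varphi_0+18\varphi_1-6\varphi_2+\varphi_3}{12h}.
\]
The error formula for differentiating an interpolant at a node gives intermediate points $\xi_0,\xi_1$ with
\[
\varphi'(0)-Q_h^0\varphi=\frac{(-h)^{p-1}}{p}\,\varphi^{(p)}(\xi_0),\qquad
\varphi'(0)-Q_h^1\varphi=-\frac{(-h)^{p-1}}{p(p-1)}\,\varphi^{(p)}(\xi_1).
\]
The coefficients have opposite signs. This yields a classical property of higher-order convex functions \citep{Popoviciu}.

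\begin{proposition}\label{prop:bracket}
Let $\varphi\in C^p[-h,(p-1)h]$ and suppose that $\varphi^{(p)}$ does not change sign. Then $\varphi'(0)$ lies between $Q_h^0\varphi$ and $Q_h^1\varphi$. Each differs from $\varphi'(0)$ by at most $\frac12h^{p-1}\sup|\varphi^{(p)}|$.
\end{proposition}

\subsubsection{Optimal One-Sided Finite Differences}

Exact constants require better formulas. Let $B_p$ be the Bernoulli polynomial, and define the $1$-periodic function
\[
\phi(t)=c_p-B_p(t-\lfloor t\rfloor)/p!,
\]
where $c_p$ is chosen so that $\max\phi=-\min\phi$. Then $\phi\in C^{p-2}$ and $\phi^{(p)}=-1$ off the integers, while $\phi^{(p-1)}$ jumps upward at the integers. Put
\begin{equation}\label{eq:constants}
\beta=\max\phi,\qquad a_-=\max\phi',\qquad a_+=-\min\phi',\qquad C_\pm=2a_\pm^{2\alpha}/\beta^2 .
\end{equation}
We identify the subscripts $\pm$ with $\pm1$.

\begin{proposition}\label{prop:onesided}
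For $s\in\{\pm1\}$ and $\zeta>0$ there are $R>0$, $\kappa\ge0$ and a finite formula $\mathcal L\varphi=\sum_jc_j\varphi(t_j)$, with $t_j\in[-R,R]$ and $c\ne0$, such that
\[
\kappa+\beta\|c\|_1=a_s+\zeta
\]
and, whenever $\varphi\in C^p[-R,R]$ and $0\le\varphi^{(p)}\le D$,
\begin{equation}\label{eq:onesided}
s\varphi'(0)-\kappa D\le\mathcal L\varphi\le s\varphi'(0).
\end{equation}
\end{proposition}

Appendix~\ref{app:onesided} derives this from a one-sided Landau--Kolmogorov inequality of \citet{Hormander}. The duality between such inequalities and differentiation formulas goes back to \citet{Stechkin}.

\section{Proposed Algorithms}\label{sec:alg}

There are two tasks. Section~\ref{sec:sign} chooses the batch for a single iteration in one dimension. Sections~\ref{sec:sweep} and \ref{sec:full} solve \eqref{eq:problem} in any dimension. In both, pilot samples decide what to measure, and the guarantee rests on fresh samples.

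\subsection{Adaptive Sampling for a Descent Direction}\label{sec:sign}

A \emph{normalized formula} is a finite sum $\Psi(F)=\sum_jc_jF(y_j)$ with $y_j\in\cX$, $c_j\ne0$ and $\sum_j|c_j|=1$. To \emph{measure it with budget $n$}, average $\lceil n|c_j|\rceil$ evaluations at each $y_j$ and form the sum. The result is unbiased and has variance at most $\sigma^2/n$. The next routine follows the estimate-then-confirm principle of sequential design \citep{Chernoff}.

\begin{algo}[Finding a positive formula]\label{alg:select}
The input is a finite or countable list of normalized formulas and a level $\delta$. For $k=0,1,\dots$, put $L=\log(2^{k+1}/\delta)$ and do the following.
\begin{enumerate}
\item Take the longest initial part of the list whose node counts sum to at most $L^{1/4}$. If it is empty, go to the next $k$.
\item Measure each of these formulas with budget $L^{1/2}$. Let $\Psi$ have the largest result $\widehat\mu$, and put $\widetilde\mu=\max\{\widehat\mu-2L^{-1/8},L^{-1/8}\}$.
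\item Measure $\Psi$ afresh with budget $2\sigma^2L/\widetilde\mu^2$. If the result exceeds $\widetilde\mu$, return $\Psi$.
\end{enumerate}
\end{algo}

Let $d=1$ and let $x$ be an interior point. Our \emph{sign rule} calls Algorithm~\ref{alg:select} twice, each time with level $\delta/2$. The first list consists of the normalized $p$th difference on $p+1$ fixed equally spaced points of $\cX$, and its negative. The formula returned gives a guess $\varsigma$ for the sign of $F^{(p)}$. The second list consists of the formulas
\begin{equation}\label{eq:list}
\Psi(F)=\frac{\varsigma}{\|c\|_1}\sum_jc_jF(x+t_jh).
\end{equation}
Here $(c,t,R)$ comes from Proposition~\ref{prop:onesided} with $s\in\{\pm1\}$ and $\zeta\in\{1,\frac12,\frac13,\dots\}$, and $h$ ranges over the positive rationals with $[x-Rh,x+Rh]\subset\cX$. When a formula with parameter $s$ is returned, the rule announces that $F'(x)$ has sign $s\varsigma$.

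\subsection{Randomized Verification of a Candidate}\label{sec:sweep}

Suppose we have a candidate $x$, a positive definite guess $\hH$ for the Hessian, and guesses $\hD_i>0$ for $|\partial_i^pF|$. Put $\hW=\diag(\hD_i^{1/p})$, and let $\lambda$ solve
\begin{equation}\label{eq:sdp}
\hL=\min\Big\{\sum_i\lambda_i:\ \diag(\lambda)\succeq\hW\hH^{-2}\hW\Big\}.
\end{equation}
Define
\[
w_i=\frac{\lambda_i}{2\hL}+\frac1{2d},\qquad \gamma=\Big(\frac{\epsilon}{640\hL}\Big)^{1/2},\qquad J=\lceil\log_4(2d)\rceil .
\]
For $1\le i\le d$ and $0\le j\le J$, define a threshold, a perturbation and a sampling probability by
\begin{equation}\label{eq:levels}
t_{ij}=2^j\gamma\hD_i^{1/p},\qquad h_{ij}=(t_{ij}/\hD_i)^{1/(p-1)},\qquad q_{ij}=\min\{1,4^jw_i\}.
\end{equation}
Note that $\sum_iw_i=1$, $q_{iJ}=1$ and $h_{ij}t_{ij}=(2^j\gamma)^\alpha$. Finally, put $\ell=\epsilon^{1/6}$ and $\cG=x+\ell\{-2p,\dots,2p\}^d$, and let $K=K(d,p)$ be the constant of Lemma~\ref{lem:regd}.

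\begin{algo}[One verification sweep]\label{alg:sweep}\mbox{}
\begin{enumerate}
\item \emph{Admissibility.} Raise an alarm and end the sweep if $\ell>1/2$, if $6K\|\hH^{-1}\|\ell^{3/10}>1$, or if a node that Steps 2 and 3 could use lies outside $\cX$.
\item \emph{Curvature.} For each $y\in\cG$, estimate
\[
u(y)=F(y)-F(x)-\tfrac12(y-x)^\top\hH(y-x)
\]
by sample means, with variance at most $\ell^5/(100|\cG|)$. Raise an alarm if some estimate exceeds $2\ell^{5/2}$ in absolute value.
\item \emph{Gradient.} Probe each pair $(i,j)$ independently with probability $q_{ij}$. A probe estimates both $Q^0_{h_{ij}}$ and $Q^1_{h_{ij}}$ for $t\mapsto F(x+te_i)$. For each, it takes the median of $2j+1$ independent sample-mean estimates of variance at most $t_{ij}^2/128$. Raise an alarm if either median exceeds $3t_{ij}$ in absolute value.
\end{enumerate}
\end{algo}

Step 3 examines a few coordinates precisely and many coordinates coarsely. This is Levin's work-investment idea from property testing \citep[see][]{Goldreich}. Here a coarse probe also uses a larger perturbation. Level $j$ has at most $4^j$ probes on average, and their leading cost is proportional to $(2j+1)4^{-j\alpha}$ each. Since $\alpha>1$, the sum over levels converges, and no factor of $\log d$ is lost.

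\subsection{The Complete Algorithm}\label{sec:full}

The candidate comes from batch gradient descent followed by one Newton step. A related two-stage design is used by \citet{Yu}.

\begin{algo}[Certified DFO]\label{alg:full}
The input is $\cX,p,\sigma,\epsilon,\delta$. For $k=0,1,\dots$, run the following round with fresh samples and with $\epsilon$ replaced throughout by $2^{-k}\epsilon$. Put
\[
n=\lceil\epsilon^{-(1+\alpha)/2}\rceil+2,\qquad\rho=1/\log n,
\]
and let $\cX_\rho$ be the set of centers of closed balls of radius $\rho$ contained in $\cX$. Abandon the round if $\cX_\rho$ is empty or if Steps 1--3 request a point outside $\cX$.
\begin{enumerate}
\item \emph{Descent.} From any point of $\cX_\rho$, take $\lceil\log^3n\rceil$ gradient steps of size $\rho$, projecting onto $\cX_\rho$. Use central differences with perturbation $n^{-1/6}$ and $n$ sample pairs per coordinate. Call the result $y$.
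\item \emph{Pilot estimates.} Use $n$ evaluations per node. Estimate $\nabla^2F(y)$ by a symmetric matrix of second difference quotients with spacing $n^{-1/6}$, and clip its eigenvalues to $[\rho,1/\rho]$ to get $\hH$. Let $\hD_i$ be the absolute value of the $p$th difference quotient at $y$ along $e_i$ with spacing $n^{-1/(4p)}$, clipped to $[\rho,1/\rho]$. Compute \eqref{eq:sdp} and \eqref{eq:levels}.
\item \emph{Newton step.} Let $g_i$ be the derivative at $0$ of the degree-$p$ interpolant of sample means at $y+te_i$, $t=0,h_i,\dots,ph_i$. Use $N=\lceil\sigma^2(\hL/\epsilon)^\alpha/d\rceil$ evaluations per node. The variance of $g_i$ is at most $v_p\sigma^2/(Nh_i^2)$, where $v_p$ is the sum of the squared weights at unit spacing. Choose $h_i$ to make this bound equal to $t_{i0}^2/(100d)$. Put $x=y-\hH^{-1}g$.
\item \emph{Verification.} Run $T_k=\lceil8\log(2^{k+3}/\delta)\rceil$ independent sweeps of Algorithm~\ref{alg:sweep}. If at most $0.3T_k$ of them raise an alarm, stop and return $x$.
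\end{enumerate}
\end{algo}

\section{Theoretical Results}\label{sec:results}

We begin with the assumptions.

\begin{assumption}[Smoothness and strong convexity]\label{ass:basic}
The function $F$ is $C^p$ on a neighborhood of $\cX$. Its Hessian is positive definite on $\cX$, and its minimizer $x^*$ over $\cX$ is an interior point.
\end{assumption}

\begin{assumption}[Non-vanishing pure derivatives]\label{ass:sign}
For all $i\le d$ and $x\in\cX$, $\partial_i^pF(x)\ne0$.
\end{assumption}

Let $\cF_p$ be the class of functions satisfying both. Algorithms are told neither the signs in Assumption~\ref{ass:sign} nor any bound on a derivative. For $p=5$ these are Assumptions 4.1--4.3 of LLZ, with an interior minimizer and with \eqref{eq:nonvanishing} read coordinate by coordinate. This is the reading needed to apply their univariate Proposition 2.2 along each axis.

\begin{remark}
Under this reading the domain cannot be $\R^d$. Along an axis, $\partial_i^3F$ would be strictly convex or strictly concave, so it would tend to $+\infty$ or $-\infty$ in one direction. Then $\partial_i^2F$ would be unbounded, contradicting the Lipschitz gradient assumed by LLZ. This is why we take $\cX$ compact.
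\end{remark}

The first theorem concerns one iteration. For $d=1$, call a sign rule at $x$ \emph{$\delta$-correct} if, for every $G\in\cF_p$, the probability that it stops and announces a sign $s$ with $sG'(x)\le0$ is at most $\delta$.

\begin{theorem}[Optimal batch size]\label{thm:batch}
Let $d=1$, let the noise be Gaussian, and let $F\in\cF_p$. For $x\neq x^*$ put
\[
N_F(x)=C_\pm\,\sigma^2\,|F^{(p)}(x)|^{2/(p-1)}\,|F'(x)|^{-2p/(p-1)},
\]
where $\pm$ is the sign of $F'(x)F^{(p)}(x)$ and $C_\pm$ is given by \eqref{eq:constants}. For every $\zeta>0$ and all $x\ne x^*$ sufficiently close to $x^*$, the following hold.
\begin{enumerate}
\item[(i)] Every family of $\delta$-correct sign rules satisfies
$\liminf_{\delta\to0}\E_F\tau/\log(1/\delta)\ge(1-\zeta)N_F(x)$.
\item[(ii)] The rule of Section~\ref{sec:sign} is $\delta$-correct and satisfies
$\limsup_{\delta\to0}\E_F\tau/\log(1/\delta)\le(1+\zeta)N_F(x)$.
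\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:batch}. For $p=5$, the batch of order $|F'|^{-3}$ that LLZ spend to obtain a descent direction can thus be reduced to order $|F'|^{-5/2}$, with a guarantee. Neither the exponent nor the constant can be improved. An estimate with relative error below one has the correct sign, so part (i) also limits any rule that guarantees such a relative error.

For the total cost, write $H=\nabla^2F(x^*)$, $D_i=|\partial_i^pF(x^*)|$ and $W=\diag(D_i^{1/p})$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(H,D)=\max_{\omega\in\{\pm1\}^d}\|H^{-1}W\omega\|^2 .
\end{equation}

\begin{theorem}[Sample complexity]\label{thm:main}
Algorithm~\ref{alg:full} is $(\epsilon,\delta)$-correct on $\cF_p$ for all $\epsilon>0$ and $0<\delta\le1/4$. For every $F\in\cF_p$ there is $\epsilon_0=\epsilon_0(F,\cX,\sigma,p)>0$ such that the following hold for all $\epsilon\le\epsilon_0$ and $0<\delta\le1/4$.
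\begin{enumerate}
\item[(i)] Under Gaussian noise, every algorithm that is $(\epsilon,\delta)$-correct on $\cF_p$ satisfies
\[
\E_F\tau\ge\tfrac1{120}\,\sigma^2(\Lambda/\epsilon)^{p/(p-1)}\log(1/\delta).
\]
\item[(ii)] Under any noise allowed in Section~\ref{sec:prelim}, Algorithm~\ref{alg:full} satisfies
\[
\E_F\tau\le A_p\,\sigma^2(\Lambda/\epsilon)^{p/(p-1)}\log(1/\delta),
\]
where $A_p$ depends only on $p$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The lower bound covers algorithms designed for the particular $F$. Its proof changes the derivatives of order below $p$ by only $o(1)$. It therefore persists if the algorithm is told strict bounds $mI\prec\nabla^2F\prec MI$. For $p=5$, it also persists if the class is further restricted by $\partial_i^3F\ne0$, which LLZ use to define their optimal perturbation.

LLZ measure accuracy in mean square. The same complexity holds for that criterion, as shown in Appendix~\ref{app:mse}.

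\begin{corollary}\label{cor:mse}
Under Gaussian noise, consider algorithms that stop almost surely and satisfy $\E_G\|\widehat x-x_G^*\|^2\le\epsilon$ for every $G\in\cF_p$. For each $F\in\cF_p$ and all sufficiently small $\epsilon$, the infimum of $\E_F\tau$ is $\sigma^2(\Lambda/\epsilon)^{p/(p-1)}$ up to factors depending only on $p$. The upper bound is attained by an algorithm that does not depend on $F$.
\end{corollary}

\begin{remark}
The constants in Theorem~\ref{thm:main} are free of $d$, but $\epsilon_0$ is not. In particular, the curvature check has a lower-order cost $O(\epsilon^{-5/6})$ whose coefficient is exponential in $d$. The theorem describes fixed $F$ and $\epsilon\to0$, and does not conflict with worst-case bounds of order $d^2$, whose hard functions change with $\epsilon$.
\end{remark}

The last theorem shows that Assumption~\ref{ass:sign} cannot be weakened to the tensor reading of \eqref{eq:nonvanishing}, or dropped in one coordinate.

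\begin{theorem}[Necessity]\label{thm:necessary}
Let $d\ge2$, $0<m<M$ and $0<\theta<1$, and let the noise be Gaussian. Fix one of the following conditions:
\begin{enumerate}
\item[(a)] the tensor $\nabla^pF(x)$ is nonzero for every $x\in\cX$;
\item[(b)] every partial derivative of order $p$, except possibly $\partial_1^pF$, is nowhere zero on $\cX$.
\end{enumerate}
Let $\cC$ be the class of functions satisfying this condition, Assumption~\ref{ass:basic}, and $mI\prec\nabla^2F\prec MI$ on $\cX$. For every $F\in\cC$ there is $c>0$ such that the following hold for all $0<\delta\le1/4$.
\begin{enumerate}
\item[(i)] For sufficiently small $\epsilon$, every $(\epsilon,\delta)$-correct algorithm on $\cC$ has $\E_F\tau\ge c\sigma^2\epsilon^{-2}\log(1/\delta)$.
\item[(ii)] Let $x\ne x^*$ be sufficiently close to $x^*$. Suppose that, for every $G\in\cC$ with $\nabla G(x)\neq0$, a rule stops and returns $g$ satisfying $\|g-\nabla G(x)\|\le\theta\|\nabla G(x)\|$ with probability at least $1-\delta$. Then $\E_F\tau\ge c\sigma^2\|\nabla F(x)\|^{-4}\log(1/\delta)$.
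\end{enumerate}
\end{theorem}

Appendix~\ref{app:necessary} combines the usual second-order perturbation \citep{PT}, applied at a fixed function as in \citet{Low}, with a genericity argument. Under the tensor reading, the costs $\|\nabla F\|^{-3}$ and $\epsilon^{-3/2}$ therefore cannot come with a guarantee, even when $m$ and $M$ are known. Further information, such as a numerical bound on the third derivative, is needed. This does not contradict convergence statements that take the norm condition as a hypothesis.

\section{Examples}\label{sec:examples}

The values in this section are computed from the formulas above; no simulations are involved.

\subsection{Batch-Size Constants}

With $v=t(1-t)$, we have $B_4(t)=v^2-\frac1{30}$ and $B_5(t)=v(v+\frac13)(t-\frac12)$. Hence $|B_5|$ is largest on $[0,1]$ when $v=v_0:=30^{-1/2}$. Together with $B_2(t)=\frac16-v$ and $\max_{[0,1]}|B_3|=\sqrt3/36$, this gives the following values.
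\begin{center}
\begin{tabular}{cccccc}
\toprule
$p$&$\beta^2$&$a_-$&$a_+$&$C_-$&$C_+$\\
\midrule
3&$1/15552$&$1/24$&$1/12$&$9/4$&$18$\\
5&$v_0^2(v_0+\frac13)^2(\frac14-v_0)/120^2$&$1/720$&$7/5760$&$\approx3.46$&$\approx2.48$\\
\bottomrule
\end{tabular}
\end{center}
A guaranteed descent direction is thus more expensive on one side of the minimizer. The ratio is $8$ for $p=3$ and $(8/7)^{5/2}$ for $p=5$.

\subsection{Dependence on Dimension and Curvature}

Take $p=5$, $\cX=[-1,1]^d$ and $F_0(x)=\sum_i(e^{x_i}-x_i)$. Then $H=W=I$ and $\Lambda=d$, so the cost has order $\sigma^2(d/\epsilon)^{5/4}\log(1/\delta)$. Probing every coordinate at the finest level would cost a further factor of $d$.

Next, for a unit vector $e$ and $b>0$, let $F_e(x)=F_0(x)+\frac b2(\|x\|^2-(e^\top x)^2)$. All these functions have the same fifth derivatives and the same Hessian eigenvalues at the minimizer. Nevertheless, $\Lambda=1+(d-1)/(1+b)^2$ for $e=e_1$, while $\Lambda=d$ for $e=d^{-1/2}(1,\dots,1)^\top$. For $b\ge\sqrt d$, a diagonal valley therefore costs order $d^{5/4}$ times as much as an axis-aligned one.

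\section{Conclusions}\label{sec:conclusion}

For algorithms that must stop with a guarantee, the non-vanishing fifth derivative assumed by LLZ determines the attainable rate. Imposed along every coordinate, it gives the exponent $5/4$ at every function, with the coefficient determined by \eqref{eq:Lambda} up to universal constants. Imposed only on the tensor in dimension at least two, it leaves the exponent at $2$ or more. We have found exact constants only for the one-dimensional batch size. The exact constant for the total cost, and bounds that are uniform in $F$, remain open.

\appendix

\section{Auxiliary Lemmas}

The first lemma is the standard sequential change of measure; compare \citet[Lemma~1]{KCG}. Put $\mathrm{kl}(\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}$. Then $\mathrm{kl}(\delta)\ge\frac13\log(1/\delta)$ for $\delta\le1/4$, and $\mathrm{kl}(\delta)\sim\log(1/\delta)$ as $\delta\to0$.

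\begin{lemma}\label{lem:kl}
Let the noise be Gaussian and $\sup_\cX|F-G|\le\eta$. Let $E\subset\{\tau<\infty\}$ be determined by the observations up to time $\tau$ and the internal randomness. If $\Pp_F(E)\ge1-\delta$ and $\Pp_G(E)\le\delta\le1/4$, then $\E_F\tau\ge2\sigma^2\eta^{-2}\,\mathrm{kl}(\delta)$.
\end{lemma}

\begin{proof}
Assume $\E_F\tau<\infty$, and let $Z$ be the log-likelihood ratio of $F$ to $G$ at time $\tau$. If $x_t$ denotes the $t$th evaluation point, optional stopping gives
\[
\E_FZ=\E_F\sum_{t\le\tau}\frac{(F-G)^2(x_t)}{2\sigma^2}\le\frac{\eta^2\,\E_F\tau}{2\sigma^2}.
\]
Also $\Pp_G(E')\ge\E_F[e^{-Z}1_{E'}]$ for $E'=E$ and $E'=E^c$. Jensen's inequality on these two events shows that $\E_FZ$ is at least the binary relative entropy of $\Pp_F(E)$ with respect to $\Pp_G(E)$. This is at least $\mathrm{kl}(\delta)$.
\end{proof}

The next two lemmas turn a sign condition and finitely many function values into derivative bounds.

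\begin{lemma}\label{lem:reg1}
There is $K_p\ge1$ with the following property. If $\varphi\in C^p[-2p,2p]$, $\varphi^{(p)}$ does not change sign, and $|\varphi|\le1$ at the integers of this interval, then $|\varphi^{(j)}|\le K_p$ on $[-p,p]$ for $0\le j\le p-1$.
\end{lemma}

\begin{proof}
The $(p-1)$th difference on the nodes $p,\dots,2p-1$ equals $\varphi^{(p-1)}(\xi)$ for some $\xi\ge p$, and its absolute value is at most $2^{p-1}$. The same bound holds at some $\xi'\le-p$. Since $\varphi^{(p-1)}$ is monotone, $|\varphi^{(p-1)}|\le2^{p-1}$ on $[-p,p]$.

Let $P$ be the Taylor polynomial of degree $p-2$ at $0$. Then $\varphi-P$ and its first $p-1$ derivatives are bounded on $[-p,p]$ in terms of $p$. Thus $P$ is bounded at $0,\dots,p-2$, which bounds its coefficients in terms of $p$.
\end{proof}

\begin{lemma}\label{lem:regd}
There is $K=K(d,p)$ with the following property. Let $u$ be $C^p$ on $x+\ell[-2p,2p]^d$, and suppose that no $\partial_i^pu$ changes sign. If $|u|\le\mu$ on $x+\ell\{-2p,\dots,2p\}^d$, then
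\[
\|\nabla u(y)-\nabla u(x)\|\le K\mu\ell^{-1}\big(\|y-x\|/\ell\big)^{9/10}\qquad\text{for }\|y-x\|\le\ell/2 .
\]
\end{lemma}

\begin{proof}
By scaling, take $x=0$ and $\ell=\mu=1$. Fix $i$ and apply Lemma~\ref{lem:reg1} successively in the other coordinates. This gives $|u(y)|\le K_p^{d-1}$ whenever $y_i\in\{-2p,\dots,2p\}$ and the other coordinates lie in $[-p,p]$. One more application, in coordinate $i$, gives $|u|\le K_p^d$ and $|\partial_i^2u|\le K_p^d$ on $[-p,p]^d$. This step uses $p\ge3$. Hence $|\Delta u|\le dK_p^d$ there.

The interior estimate for Poisson's equation \citep[Theorem~3.9]{GT} implies that a $C^2$ function on the closed unit ball satisfies
\[
\|\nabla u(y)-\nabla u(0)\|\le C(d)\big(\sup|u|+\sup|\Delta u|\big)\,\|y\|\big(1+\log(1/\|y\|)\big)
\]
for $0<\|y\|\le1/2$. Since $r(1+\log(1/r))\le10r^{9/10}$ on $(0,1]$, the lemma follows.
\end{proof}

\section{Proofs for the Batch Size}

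\subsection{Proof of Proposition~\ref{prop:onesided}}\label{app:onesided}

\emph{Step 1: comparison with $\phi$.} We claim that every compactly supported $u\in C^p(\R)$ with $u^{(p)}\ge-1$ and $\sup|u|<\beta$ satisfies
\begin{equation}\label{eq:hormander}
-a_+\le u'(0)\le a_- .
\end{equation}
This is a case of H\"ormander's inequality. We include the classical zero-counting proof.

Periodize $u$ with a large integer period $N$, so that the copies of its support are disjoint. Suppose $u'(0)>a_-$. Translate $\phi$ so that $\phi(0)=u(0)$ and so that there are $t_-<0<t_+<t_-+1$ with $\phi(t_\pm)=\pm\beta$. The function $w=u-\phi$ is positive on $t_-+\mathbb Z$ and negative on $t_++\mathbb Z$. Since $w(0)=0$ and $w'(0)>0$, it is also negative just left of $0$ and positive just right of $0$. Thus it takes strictly alternating signs at $2N+2$ cyclically ordered points of $\R/N\mathbb Z$.

If a continuous, periodic, piecewise $C^1$ function has such an alternation, then so does its derivative, at points other than the knots. Applying this $p-1$ times shows that $w^{(p-1)}$ passes from positive to negative at least $N+1$ times per period. But $w^{(p)}\ge0$ between the $N$ knots of $\phi$, so each passage must cross a different knot. This is a contradiction. If $u'(0)<-a_+$, place $0$ between a maximum of $\phi$ and the next minimum and argue in the same way.

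\emph{Step 2: localization.} Let $R\ge4p$ be an integer and $\Gamma=R^{-1}\mathbb Z\cap[-R,R]$. Put
\[
\mathcal U=\{u\in C^p[-R,R]:u^{(p)}\ge-1\}.
\]
Suppose $u\in\mathcal U$ and $|u|\le\beta$ on $\Gamma$. Apply Lemma~\ref{lem:reg1}, after rescaling the values, to $t\mapsto u(k+t)+t^p/p!$ for the integers $|k|\le R/2$. It bounds $u,\dots,u^{(p-1)}$ on $[-R/2,R/2]$ by a constant depending only on $p$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. The function $\widetilde u(t)=\chi(t/R)u(t)$ satisfies $|\widetilde u|\le\beta+C/R$ and $\widetilde u^{(p)}\ge-1-C/R$, where $C$ depends only on $p$. Step 1 therefore applies to $\widetilde u/(1+C'/R)$ for a suitable $C'=C'(p)$. For $R$ large enough, we obtain
\begin{equation}\label{eq:local}
u\in\mathcal U,\quad\max_\Gamma|u|\le\beta\quad\Longrightarrow\quad-su'(0)\le a_s+\zeta .
\end{equation}

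\emph{Step 3: duality.} By \eqref{eq:local}, the convex set $\{(u|_\Gamma,-su'(0)):u\in\mathcal U\}$ is disjoint from the open convex set $\{(y,z):\|y\|_\infty<\beta,\ z>a_s+\zeta\}$. Separation in $\R^\Gamma\times\R$ gives $(c,\nu)\ne0$ with $\nu\ge0$ and
\[
\sum_{t\in\Gamma}c_tu(t)-\nu su'(0)\le\nu(a_s+\zeta)-\beta\|c\|_1\qquad(u\in\mathcal U).
\]
Taking $u=0$ shows that the right side is nonnegative. Hence $\nu>0$, and we may take $\nu=1$. Call the right side $\kappa$ and the sum $\mathcal Lu$.

If $\varphi^{(p)}\ge0$, take $u=k\varphi$ and let $k\to\infty$ to get $\mathcal L\varphi\le s\varphi'(0)$. If $\varphi^{(p)}\le D$ with $D>0$, take $u=-\varphi/D$ to get $s\varphi'(0)-\mathcal L\varphi\le\kappa D$. The case $D=0$ follows by a limit. In particular, $\mathcal L\varphi=s\varphi'(0)$ for polynomials of degree below $p$, so $c\neq0$. \qed

\subsection{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

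Let $\varsigma$ be the sign of $F^{(p)}$, let $D=|F^{(p)}(x^*)|$, and let $s$ be the sign of $\varsigma F'(x)$. Since $|F^{(p)}(x)|\to D$, it suffices to prove both bounds with $D$ in place of $|F^{(p)}(x)|$, up to factors that tend to $1$ as $\zeta\to0$.

\emph{Lower bound.} Fix $0<\zeta<1$. As a distribution, $\phi^{(p)}\ge-1$. Mollifying $\phi$ thus gives a smooth periodic $\widetilde\phi$ and a point $t_0$ with
\[
|\widetilde\phi|\le\beta,\qquad\widetilde\phi^{(p)}\ge-1,\qquad-s\widetilde\phi'(t_0)\ge(1-\zeta)a_s .
\]
Choose a smooth cutoff $0\le\psi\le1$ equal to $1$ near $x^*$ and supported where $\varsigma F^{(p)}\ge(1-\zeta/2)D$. Define $h$ by $(1-\zeta)^3a_sDh^{p-1}=|F'(x)|$, and put
\[
G(y)=F(y)+\varsigma(1-\zeta)Dh^p\,\psi(y)\,\widetilde\phi\big(t_0+(y-x)/h\big).
\]
As $x\to x^*$, we have $h\to0$ and $G\to F$ in $C^2(\cX)$. On the support of $\psi$, $\varsigma G^{(p)}\ge\zeta D/2-O(h)$. Hence $G\in\cF_p$ for $x$ near $x^*$. For such $x$,
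\[
s\varsigma G'(x)\le|F'(x)|-(1-\zeta)^2a_sDh^{p-1}<0,
\]
so $G'(x)$ and $F'(x)$ have opposite signs.

We may assume $\E_F\tau<\infty$. Apply Lemma~\ref{lem:kl} with $\eta=\beta Dh^p$ to the event that the rule stops and announces the sign of $F'(x)$. This gives
\[
\E_F\tau\ge(1-\zeta)^{6\alpha}\,C_s\,\sigma^2D^{2\alpha-2}|F'(x)|^{-2\alpha}\,\mathrm{kl}(\delta).
\]
Since $2\alpha-2=2/(p-1)$, part (i) follows.

\emph{Analysis of Algorithm~\ref{alg:select}.} Condition on the pilot of a round. If $\Psi(F)\le0$, the Gaussian tail bound shows that $\Psi$ is returned with probability at most $e^{-L}$. Summing over rounds, a nonpositive formula is returned with probability at most $\delta$.

Suppose now that $\mu=\sup_\Psi\Psi(F)$ is positive. It is finite, since $|\Psi(F)|\le\sup_\cX|F|$. We show that
\begin{equation}\label{eq:select}
\limsup_{\delta\to0}\ \E_F\tau/\log(1/\delta)\le2\sigma^2/\mu^2 .
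\end{equation}
Consider one round as $L\to\infty$. Its pilot costs $O(L^{3/4})$. All pilot errors are at most $L^{-1/8}$, except with probability at most $2L^{1/4}\exp(-L^{1/4}/(2\sigma^2))$. When they are, $\widetilde\mu=\mu+o(1)$ uniformly, and $\Psi(F)\ge\widetilde\mu+L^{-1/8}$ for large $L$. The final measurement has standard deviation at most $\widetilde\mu/\sqrt{2L}$, so the round stops with probability $1-o(1)$.

The cost of the round is always $O(L^{5/4})$. Its expected cost is therefore $(2\sigma^2/\mu^2+o(1))L$. Rounds are independent, and $L$ increases by $\log2$ between them. As $\delta\to0$, the rounds after the first contribute $o(\log(1/\delta))$. This proves \eqref{eq:select}.

\emph{Upper bound.} A $p$th difference of a member of $\cF_p$ is nonzero and has the sign of its $p$th derivative. The first call thus returns the wrong sign with probability at most $\delta/2$. If it returns the right sign, \eqref{eq:onesided} applied to $t\mapsto\varsigma F(x+th)$ shows that any positive formula in \eqref{eq:list} leads to a correct announcement. This holds for every member of $\cF_p$, so the rule is $\delta$-correct.

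By \eqref{eq:select}, the first call costs at most $(A+o(1))\log(1/\delta)$, where $A$ does not depend on $x$. For either result of that call, the second list contains a positive formula. Indeed, the formulas are exact on affine functions, $F'(x)\neq0$, and both signs and arbitrarily small $h$ occur in the list. A wrong first result therefore adds only $O(\delta\log(1/\delta))$ to the expected cost.

Suppose that the first result is right. Fix $\zeta$ of the form $1/k$, and take the formula with parameters $(s,\zeta)$. Put $D'=(1+\zeta)D$, and define $h$ by $(a_s+\zeta)D'h^{p-1}=|F'(x)|$. For $x$ near $x^*$, the interval $[x-Rh,x+Rh]$ lies in the interior of $\cX$, and $|F^{(p)}|\le D'$ on it. By \eqref{eq:onesided},
\[
\Psi(F)\ge\frac{h|F'(x)|-\kappa D'h^p}{\|c\|_1}=\beta D'h^p .
\]
Approximating $h$ by rationals gives $\mu\ge\beta D'h^p$. Hence
\[
\limsup_{\delta\to0}\frac{\E_F\tau}{\log(1/\delta)}\le A+\frac{2(a_s+\zeta)^{2\alpha}}{\beta^2}\,\sigma^2(D')^{2\alpha-2}|F'(x)|^{-2\alpha}.
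\]
The term $A$ is negligible as $x\to x^*$. This proves part (ii). \qed

\section{Proofs for the Sample Complexity}\label{app:main}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Let $\omega$ attain \eqref{eq:Lambda} and put $b=2^{-1/p}W\omega$. Then $|b_i|^p=D_i/2$ and $\|H^{-1}b\|^2\ge\Lambda/2$. Choose a smooth cutoff $0\le\psi\le1$ equal to $1$ near $x^*$ and supported where $|\partial_i^pF|\ge3D_i/4$ for all $i$. For $\eta>0$, put
\[
G(x)=F(x)+\eta\,\psi(x)\sin\big(\eta^{-1/p}\,b^\top(x-x^*)\big).
\]
The derivatives of $G-F$ of order $j<p$ are $O(\eta^{1-j/p})$, and $|\partial_i^p(G-F)|\le D_i/2+O(\eta^{1/p})$. Thus $x_G^*\to x^*$ as $\eta\to0$, and $G\in\cF_p$ for small $\eta$.

We have $\nabla G(x^*)=\eta^{1/\alpha}b$ and $\nabla G(x_G^*)=0$. The average of $\nabla^2G$ on the segment between these points tends to $H$. Therefore
\[
x_G^*-x^*=-\eta^{1/\alpha}\big(H^{-1}b+o(1)\big).
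\]
Choose $\eta$ so that $\eta^{2/\alpha}\|H^{-1}b\|^2=9\epsilon$. For small $\epsilon$, the two minimizers are more than $2\sqrt\epsilon$ apart. Lemma~\ref{lem:kl}, applied to the event $\|\widehat x-x^*\|^2\le\epsilon$, gives
\[
\E_F\tau\ge\tfrac23\,\sigma^2\big(\Lambda/(18\epsilon)\big)^\alpha\log(1/\delta).
\]
Finally, $\frac23\,18^{-\alpha}\ge\frac23\,18^{-3/2}>\frac1{120}$. \qed

\subsection{Analysis of One Sweep}

Call $(x,\hH,\hD)$ \emph{good} if all of the following hold:
\begin{enumerate}
\item[(G1)] Step 1 of Algorithm~\ref{alg:sweep} raises no alarm;
\item[(G2)] $|u|\le\ell^{5/2}$ on $\cG$;
\item[(G3)] $|\partial_iF(x)|\le t_{i0}$ for every $i$;
\item[(G4)] $|\partial_i^pF|\le2\hD_i$ on the segment spanned by the nodes of every probe $(i,j)$.
\end{enumerate}

\begin{lemma}\label{lem:sweep}
Let $F\in\cF_p$, and fix any $x$, any $\hH\succ0$ and any $\hD_i>0$.
\begin{enumerate}
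\item[(a)] If $\|x-x^*\|^2>\epsilon$, a sweep raises an alarm with probability at least $0.6$.
\item[(b)] If $(x,\hH,\hD)$ is good, it raises an alarm with probability at most $0.05$.
\item[(c)] Its expected cost is at most $C(p)\sigma^2(\hL/\epsilon)^\alpha+C(d,p,\sigma)(1+\epsilon^{-5/6})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume (G1), since otherwise an alarm is raised at no cost. By Chebyshev's inequality and a union bound, all errors in Step 2 are below $\ell^{5/2}$ with probability at least $0.99$.

Call a probe \emph{accurate} if both medians have error below $t_{ij}$. A median has error at least $t_{ij}$ only if at least $j+1$ of its $2j+1$ estimates do. Thus a probe at level $j$ is inaccurate with probability at most
\begin{equation}\label{eq:median}
2\binom{2j+1}{j+1}128^{-(j+1)}\le32^{-(j+1)}.
\end{equation}

(a) If $\max_\cG|u|>3\ell^{5/2}$, Step 2 raises an alarm with probability at least $0.99$. Assume instead that $\max_\cG|u|\le3\ell^{5/2}$. The cube spanned by $\cG$ lies in $\cX$, and $\partial_i^pu=\partial_i^pF$ because $p\ge3$. Also $\sqrt\epsilon=\ell^3\le\ell/2$. Lemma~\ref{lem:regd} and (G1) give
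\[
\big\|\hH^{-1}\big(\nabla u(y)-\nabla u(x)\big)\big\|\le3K\|\hH^{-1}\|\,\ell^{33/10}\le\sqrt\epsilon/2\qquad\text{for }\|y-x\|\le\sqrt\epsilon .
\]
Here $\nabla u(x)=\nabla F(x)$. If $\|\hH^{-1}\nabla F(x)\|\le\sqrt\epsilon/2$, then the continuous map
\[
y\longmapsto y-\hH^{-1}\nabla F(y)=x-\hH^{-1}\nabla u(y)
\]
sends the closed ball of radius $\sqrt\epsilon$ around $x$ into itself. Brouwer's theorem gives a zero of $\nabla F$ in this ball, contradicting $\|x-x^*\|^2>\epsilon$.

Consequently $z=\hW^{-1}\nabla F(x)$ satisfies
\[
\epsilon/4<\|\hH^{-1}\hW z\|^2\le\sum_i\lambda_iz_i^2\le2\hL\sum_iw_iz_i^2,
\]
that is, $\sum_iw_iz_i^2>80\gamma^2$. Call $(i,j)$ \emph{revealing} if $|\partial_iF(x)|>4t_{ij}$, or equivalently $|z_i|>4\cdot2^j\gamma$. We claim that
\begin{equation}\label{eq:reveal}
\sum_{(i,j)\text{ revealing}}q_{ij}\ge1 .
\end{equation}
This is clear if a revealing pair has $q_{ij}=1$, so suppose that none does. If $|z_i|>4\gamma$, the largest revealing level $j$ for coordinate $i$ is below $J$. Hence $|z_i|\le8\cdot2^j\gamma$ and $w_iz_i^2\le64\gamma^2q_{ij}$. The remaining coordinates contribute at most $16\gamma^2$ to $\sum_iw_iz_i^2$. This proves \eqref{eq:reveal}.

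Some revealing pair is therefore probed with probability at least $1-e^{-1}$. By Proposition~\ref{prop:bracket}, one of its two formulas exceeds $4t_{ij}$ in absolute value, so an accurate probe raises an alarm. By \eqref{eq:median}, the alarm probability is at least $(1-e^{-1})\frac{31}{32}>0.6$.

(b) By Proposition~\ref{prop:bracket}, (G3) and (G4), both formulas of probe $(i,j)$ have absolute value at most $t_{i0}+h_{ij}^{p-1}\hD_i\le2t_{ij}$. An accurate probe thus raises no alarm. Using (G2), \eqref{eq:median} and $\sum_iq_{ij}\le4^j$, the alarm probability is at most
\[
0.01+\sum_{j\ge0}4^j32^{-(j+1)}=0.01+\tfrac1{28}<0.05 .
\]

(c) Step 2 costs at most $C(d,p,\sigma)(1+\ell^{-5})$. A probe costs at most $C(p)(2j+1)\big(1+\sigma^2(h_{ij}t_{ij})^{-2}\big)$. Since $h_{ij}t_{ij}=(2^j\gamma)^\alpha$, the expected cost of Step 3 is at most
\[
C(p)\,d(J+1)^2+C(p)\,\sigma^2\gamma^{-2\alpha}\sum_{j\ge0}(2j+1)4^{-j(\alpha-1)} .
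\]
The series converges, and $\gamma^{-2}=640\hL/\epsilon$.
\end{proof}

\subsection{Analysis of the Candidate}

We use the following theorem of \citet{Nesterov}, stated in its dual form. For every positive semidefinite matrix $A$,
\[
\max_{\omega\in\{\pm1\}^d}\omega^\top A\omega\ \le\ \min\Big\{\sum_i\lambda_i:\diag(\lambda)\succeq A\Big\}\ \le\ \frac\pi2\max_{\omega\in\{\pm1\}^d}\omega^\top A\omega .
\]
In our notation,
\begin{equation}\label{eq:groth}
\Lambda(\hH,\hD)\le\hL\le\tfrac\pi2\,\Lambda(\hH,\hD).
\end{equation}

\begin{lemma}\label{lem:candidate}
Fix $F\in\cF_p$, and consider a round of Algorithm~\ref{alg:full} whose accuracy parameter $\epsilon$ is sufficiently small. It produces a good triple with probability at least $0.95$. Moreover, $\E\hL^\alpha\le3\Lambda^\alpha$, and Steps 1--3 have expected cost at most $C(p)\sigma^2(\Lambda/\epsilon)^\alpha$.
\end{lemma}

\begin{proof}
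All orders refer to $\epsilon\to0$, with constants that may depend on $F,\cX,\sigma,p$. The choice of $n$ gives
\begin{equation}\label{eq:orders}
\sqrt\epsilon=O(n^{-1/3}),\qquad n^{-1/2}=o(\sqrt\epsilon),\qquad n\log^3n=o(\epsilon^{-\alpha}).
\end{equation}
For large $n$, the convex set $\cX_\rho$ contains $x^*$, and all nodes of Steps 1 and 2 lie in $\cX$.

\emph{Descent.} By compactness, $mI\preceq\nabla^2F\preceq MI$ on $\cX$ for some $m,M>0$. Once $\rho\le1/M$, the exact projected gradient step is a $(1-\rho m)$-contraction that fixes $x^*$. Each gradient estimate has error of conditional expected norm $O(n^{-1/3})$, since the third derivatives are bounded on $\cX$. Summing the resulting recursion gives
\[
\E\|y-x^*\|\le e^{-m\log^2n}\operatorname{diam}\cX+O(n^{-1/3})=O(n^{-1/3}).
\]

\emph{Pilot estimates.} The second difference quotients have bias and standard deviation $O(n^{-1/6})$. Clipping eigenvalues is the Frobenius projection onto a convex set that contains $H$ for large $n$. Hence $\E\|\hH-H\|=O(n^{-1/6})$.

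The $p$th difference quotient has conditional mean $\partial_i^pF(\xi)$, with $\|\xi-y\|\le pn^{-1/(4p)}$, and standard deviation $O(n^{-1/4})$. By continuity and Markov's inequality, $(\hH,\hD)$ lies in any fixed neighborhood of $(H,D)$ with probability $1-O(n^{-1/6})$. By \eqref{eq:groth}, $\Lambda/2\le\hL\le2\Lambda$ with such probability. Clipping ensures that $\hL\le2d\log^3n$ always. Therefore
\[
\E\hL^\alpha\le(2\Lambda)^\alpha+o(1)\le3\Lambda^\alpha .
\]
Steps 1 and 2 cost $O(n\log^3n)$, and Step 3 costs at most $(p+1)(\sigma^2(\hL/\epsilon)^\alpha+d)$. With \eqref{eq:orders}, this proves the cost bound.

\emph{Newton step.} With probability tending to one, each $t_{i0}/\sqrt\epsilon$ lies in a fixed compact subset of $(0,\infty)$. The definition of $h_i$ then gives $h_i^2=O_P(\epsilon^{\alpha-1})$, so $h_i^{p-1}=O_P(\sqrt\epsilon)$. In particular, the nodes of Step 3 lie in $\cX$ with probability tending to one.

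The formula for $g_i$ is exact on polynomials of degree $p$, and $\partial_i^pF$ is uniformly continuous. By Taylor's theorem, the conditional bias of $g_i$ is $o_P(h_i^{p-1})=o_P(\sqrt\epsilon)$. By Chebyshev's inequality and a union bound, the noise in $g_i$ is at most $t_{i0}/2$ for all $i$ with conditional probability at least $0.96$.

Put $r=g-\nabla F(y)$. Then $r=O_P(\sqrt\epsilon)$, so $x-y=O_P(n^{-1/3})$. Let $\overline H$ be the average Hessian on the segment from $y$ to $x$. Then $\overline H-\hH=O_P(n^{-1/6})$, and
\[
\nabla F(x)=-r+(\overline H-\hH)(x-y)=-r+O_P(n^{-1/2})=-r+o_P(\sqrt\epsilon).
\]
Thus (G3) holds with probability at least $0.96-o(1)$.

\emph{Remaining conditions.} All nodes of the sweep converge in probability to $x^*$, and $(\hH,\hD)$ converges in probability to $(H,D)$. Hence (G1) and (G4) hold with probability tending to one. On the cube spanned by $\cG$, we have $\sup\|\nabla^2F-\hH\|=O_P(\ell)$, because $n^{-1/6}\le\ell$. Also $\nabla F(x)=O_P(\ell^3)$. Taylor's theorem gives $\max_\cG|u|=O_P(\ell^3)$, so (G2) holds with probability tending to one.
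\end{proof}

\subsection{Proof of Correctness and the Upper Bound in Theorem~\ref{thm:main}}

Condition on the triple produced in round $k$. Suppose $\|x-x^*\|^2>2^{-k}\epsilon$. By Lemma~\ref{lem:sweep}(a) and Hoeffding's inequality, the candidate is accepted with probability at most $e^{-T_k/8}\le\delta2^{-k-3}$. Summing over $k$ bounds the error probability by $\delta$, for every $F\in\cF_p$ and every $\epsilon$.

By Lemma~\ref{lem:sweep}(b), a good triple is rejected with probability at most $e^{-T_k/8}\le1/32$. Lemma~\ref{lem:candidate} then gives $\epsilon_0$, independent of $\delta$ and $k$, such that every round with $2^{-k}\epsilon\le\epsilon_0$ stops with probability at least $0.95\cdot\frac{31}{32}>\frac78$. Hence the algorithm stops almost surely for every $\epsilon$.

Decrease $\epsilon_0$ so that the second term of Lemma~\ref{lem:sweep}(c) is at most $\sigma^2(\Lambda/\epsilon)^\alpha$ for all $\epsilon\le\epsilon_0$. For such $\epsilon$, round $k$ is reached with probability at most $8^{-k}$, and its samples are fresh. Lemmas~\ref{lem:sweep}(c) and \ref{lem:candidate} give
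\[
\E_F\tau\le C(p)\,\sigma^2(\Lambda/\epsilon)^\alpha\sum_{k\ge0}8^{-k}2^{k\alpha}T_k\le A_p\,\sigma^2(\Lambda/\epsilon)^\alpha\log(1/\delta).
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:mse}}\label{app:mse}

By Markov's inequality, a mean-square guarantee $\epsilon$ implies $(4\epsilon,\frac14)$-correctness. This gives the lower bound.

For the upper bound, we intersect confidence sets in the manner of \citet{Lepski}. Put $\epsilon'=\epsilon/6$, and let $k$ be the least nonnegative integer with $4^{-k}(\operatorname{diam}\cX)^2\le\epsilon'$. For $j=0,\dots,k$, run Algorithm~\ref{alg:full} with parameters $(2^j\epsilon',4^{-j-2})$. Let $S_j$ be the set of points of $\cX$ within squared distance $2^j\epsilon'$ of its output. Return a point of $S_j\cap\dots\cap S_k$ for the least $j$ that makes this set nonempty.

If runs $j,\dots,k$ all succeed, both $\widehat x$ and $x^*$ lie in $S_j$. Thus $\Pp(\|\widehat x-x^*\|^2>4\cdot2^j\epsilon')\le4^{-j}/12$, and
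\[
\E\|\widehat x-x^*\|^2\le4\epsilon'+\sum_{j<k}8\cdot2^j\epsilon'\,\frac{4^{-j}}{12}+(\operatorname{diam}\cX)^2\frac{4^{-k}}{12}\le6\epsilon'=\epsilon .
\]
This holds for every member of $\cF_p$. Since $2^k\epsilon'=O(\sqrt\epsilon)$, Theorem~\ref{thm:main}(ii) applies to every run when $\epsilon$ is small. The cost bound follows from $\sum_j(j+2)2^{-j\alpha}<\infty$. \qed

\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

Choose $b>0$ with $(m+b)I\prec\nabla^2F\prec(M-b)I$ on $\cX$. For $x\in\cX$ and $r>0$, put
\[
G_0(y)=F(y)+br^2\sin\big((y_1-x_1)/r\big).
\]
Its Hessian lies strictly between $mI$ and $MI$. Its minimizer is interior for all small $r$, uniformly in $x$. Among the partial derivatives of order $p$, only $\partial_1^p$ has changed. Under condition (b), we therefore have $G_0\in\cC$.

Under condition (a), approximate $G_0$ in $C^2(\cX)$ by a polynomial $P$. The space of symmetric $p$-tensors has dimension $\binom{d+p-1}{p}>d$. The image of $\cX$ under the smooth map $\nabla^pP$ thus has measure zero in it. We can consequently add to $P$ an arbitrarily small homogeneous polynomial of degree $p$ so that the $p$th derivative tensor of the sum never vanishes on $\cX$. The other requirements of $\cC$ are preserved by small $C^2$ changes.

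In both cases, for all small $r$, there is $G\in\cC$ with
\[
\sup_\cX|G-F|\le2br^2,\qquad\|\nabla G(x)-\nabla F(x)\|\ge br/2 .
\]

(i) Take $x=x^*$ and $r=6M\sqrt\epsilon/b$. Then $\|x_G^*-x^*\|\ge br/(2M)=3\sqrt\epsilon$. Lemma~\ref{lem:kl}, with $\eta=2br^2=72M^2\epsilon/b$, gives the claim.

(ii) Write $v=\nabla F(x)$ and $v'=\nabla G(x)$, and take $r=6\|v\|/(b(1-\theta))$. Then
\[
(1-\theta)\|v'\|\ge3\|v\|-(1-\theta)\|v\|>(1+\theta)\|v\| .
\]
No vector $g$ can satisfy both $\|g-v\|\le\theta\|v\|$ and $\|g-v'\|\le\theta\|v'\|$. Apply Lemma~\ref{lem:kl} to the event that the rule stops with $\|g-v\|\le\theta\|v\|$, taking $\eta=72\|v\|^2/(b(1-\theta)^2)$. \qed

\end{document}
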